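\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\hx}{\hat{\bar x}}
\newcommand{\hw}{\hat w_x^\eta}
\newcommand{\V}{\mathcal V}

\title{State and exogenous input estimation using boundary-layer sliding mode observers: a proof without the reaching phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Buzzard, \.Zak, Zhu and Rundell showed that a boundary-layer sliding mode observer, designed from certain matrix inequalities, estimates the state and the sensor disturbance of a nonlinear plant with a prescribed ultimate error. They also showed that, for a uniformly continuous nonlinearity, the filtered injection term recovers a bounded, piecewise uniformly continuous state disturbance away from its jumps. Their proof first drives the error into the boundary layer, using a gain condition that involves the whole error trajectory. We show that this step can be removed together with its gain condition. Both results follow from one Lyapunov inequality, with no case distinction, and one integration by parts. For input recovery we state explicitly a rank condition on the injection matrix. The original proof also uses it, it holds for the Moore--Penrose design, and it cannot be dropped for persistent disturbances.
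\end{abstract}

\section{Introduction}

Fault diagnosis and attack detection call for estimates of a system's state and of the unknown signals that act on its actuators and sensors. A sliding mode observer can supply all of these. Its injection term compensates for the disturbance in the state equation, and an average of that term estimates the disturbance.

The recovery of an equivalent control by low-pass filtering goes back to Utkin~\cite{Utkin}; see also~\cite{LY}. Lyapunov designs with a matching condition are due to Walcott and \.Zak~\cite{WZ}, and fault reconstruction from the injection term is developed in~\cite{ESP}. Corless and Leitmann~\cite{CL} showed that a continuous approximation of a relay gives ultimate boundedness. Observers for nonlinearities with incremental quadratic constraints are treated in~\cite{AC}.

Chakrabarty, Buzzard, \.Zak, Zhu and Rundell~\cite{src} combined these ideas in a boundary-layer sliding mode observer (BL-SMO). Their Theorem~1 bounds the error in the state and the sensor disturbance. Their Theorem~2 shows that, for a sufficiently large gain, the error reaches the boundary layer in finite time. Their main result, Theorem~3, recovers the state disturbance, and its proof rests on both earlier theorems, four lemmas and two propositions. Later work treats delayed measurements~\cite{CFZB}, inputs generated by a model~\cite{CC}, and state estimation for set-valued systems~\cite{AL}. We know of no shorter proof of the main result of~\cite{src}. Our comparisons refer to the arXiv text; we have not been able to consult the related journal article~\cite{siam}.

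Our \textbf{contributions} are the following:
(i) we prove Theorem~3 of~\cite{src}, with the rank condition used in its proof made explicit, without finite-time reaching, without the extra gain condition, and without bounded plant states;
(ii) we prove Theorem~1 of~\cite{src} without separating the inside of the layer from the outside; and
(iii) we show that one scalar window serves all input components, and that one waiting time serves all sufficiently thin layers.
The observer, the design conditions, the Lyapunov function and the integration by parts are taken from~\cite{src}. The principle that a model which tracks a trajectory must reproduce its input on average is also old; it underlies the dynamical inversion method of Osipov and Kryazhimskii~\cite{OK}. The simplification consists in applying this principle directly to the full error equation, so that the dynamics of the sliding variable are never studied.

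Section~\ref{sec:not} fixes notation. Section~\ref{sec:prob} describes the observer and bounds its error, and Section~\ref{sec:rec} recovers the state disturbance. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. No remark or example is used in the proofs of the theorems.

\section{Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$ for the $\mathcal L_1$ norm. The symbols $\succ$, $\succeq$ and $\preceq$ refer to definiteness of symmetric matrices. The Moore--Penrose inverse of $\Gamma$ is $\Gamma^\dagger$, so $\Gamma^\dagger\Gamma=I$ when $\Gamma$ has full column rank. Convolution is $(h*v)(t)=\int h(t-\tau)v(\tau)\,d\tau$. Solutions of differential equations are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

\section{Problem Statement and Proposed Solution}\label{sec:prob}

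\subsection{Plant model and problem statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+B_f f(t,u,y,C_qx)+B_g g(t,u,y)+Gw_x,\qquad y=Cx+Dw_y .
\end{equation}
The input $u$ and the output $y$ are known. The \textbf{objective} is to estimate the state $x$, the state disturbance $w_x$ and the sensor disturbance $w_y$.

\begin{assumption}\label{as:basic}
The functions $f,g$ are continuous, and $G,D$ have full column rank. The signals $u,w_x,w_y$ are measurable and locally bounded, and $\|w_x(t)\|\le\rho_x$ for all $t$. The plant trajectory is defined on $[t_0,\infty)$.
\end{assumption}

The local Lipschitz condition of~\cite{src} would also make solutions unique. We do not need this, since our estimates hold for every solution.

\begin{definition}[Incremental Multiplier Matrix]
A symmetric matrix $M$ is an \textbf{incremental multiplier matrix} for $f$ if, for all $t,u,y,q_1,q_2$, the increments $\delta q=q_1-q_2$ and $\delta f=f(t,u,y,q_1)-f(t,u,y,q_2)$ satisfy
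\begin{equation}\label{eq:iqc}
\begin{bmatrix}\delta q\\ \delta f\end{bmatrix}^\top M\begin{bmatrix}\delta q\\ \delta f\end{bmatrix}\ge0 .
\end{equation}
\end{definition}

\subsection{The BL-SMO}

Put
\[
\bar x=\begin{bmatrix}x\\ w_y\end{bmatrix},\quad
\bar E=\begin{bmatrix}I&0\end{bmatrix},\quad
\bar A=\begin{bmatrix}A&0\end{bmatrix},\quad
\bar C=\begin{bmatrix}C&D\end{bmatrix},\quad
W=\begin{bmatrix}\bar E\\ -\bar C\end{bmatrix}.
\]
Since $D$ has full column rank, so does $W$. Fix any left inverse $\begin{bmatrix}T_1&T_2\end{bmatrix}$ of $W$. Then $T_1\bar E-T_2\bar C=I$, and hence
\begin{equation}\label{eq:xbar}
\bar x=T_1x-T_2y .
\end{equation}
Given gain matrices $L_1,L_2,F$ and scalars $\rho,\eta>0$, let $Q=T_1\bar A-L_1\bar C$ and $\Gamma=T_1G$. The observer of~\cite{src} is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot z&=Qz+(L_1-QT_2)y+T_1B_gg+T_1B_f\hat f+\Gamma\hw,\\
\hx&=z-T_2y,\qquad e_y=y-\bar C\hx,\qquad \hat f=f(t,u,y,C_q\bar E\hx+L_2e_y),\\
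\hw&=\frac{\rho\,\sigma}{\max\{\|\sigma\|,\eta\}},\qquad \sigma=Fe_y .
\end{aligned}
\end{equation}
We call $\hw$ the \textbf{injection term} and $\{\|\sigma\|<\eta\}$ the \textbf{boundary layer}. The initial state $z(t_0)$ is arbitrary and fixed. Local solutions exist by Carath\'eodory's theorem.

\subsection{Derivation of error dynamics}

By~\eqref{eq:xbar}, the error $\bar e=\bar x-\hx$ equals $T_1x-z$. It is therefore locally absolutely continuous, even if $w_y$ jumps. The linear terms in $\dot z$ add up to $Q\hx+L_1\bar C\bar x=T_1Ax-Q\bar e$. Subtracting $\dot z$ from $T_1\dot x$ gives
\begin{equation}\label{eq:err}
\dot{\bar e}=r+\Gamma(w_x-\hw),\qquad r\triangleq Q\bar e+T_1B_f\,\delta f .
\end{equation}
Here $\delta f=f(t,u,y,C_qx)-\hat f$ is an increment of $f$ between two arguments that differ by
\begin{equation}\label{eq:dq}
\delta q=(C_q\bar E-L_2\bar C)\bar e .
\end{equation}

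\subsection{Ultimate boundedness of the observer error}

The following statement contains Theorem~1 of~\cite{src}, where the design conditions are written in terms of $Y_1=PL_1$.

\begin{theorem}\label{thm:state}
Let Assumption~\ref{as:basic} hold. Suppose that $P=P^\top\succ0$, scalars $\alpha,\mu>0$ and an incremental multiplier matrix $M$ for $f$ satisfy
\begin{equation}\label{eq:lmi}
\Xi+\Phi^\top M\Phi\preceq0,\qquad
\Gamma^\top P=F\bar C,\qquad
\begin{bmatrix}P&I\\ I&\mu I\end{bmatrix}\succeq0,\qquad
\rho\ge\rho_x,
\end{equation}
where
\[
\Xi=\begin{bmatrix}Q^\top P+PQ+2\alpha P&PT_1B_f\\ B_f^\top T_1^\top P&0\end{bmatrix},\qquad
\Phi=\begin{bmatrix}C_q\bar E-L_2\bar C&0\\ 0&I\end{bmatrix}.
\]
Put $\V_0=\bar e(t_0)^\top P\bar e(t_0)$. Then, for each $\eta>0$, every solution of~\eqref{eq:obs} extends to $[t_0,\infty)$ and satisfies
\begin{equation}\label{eq:bound}
\|\bar e(t)\|^2\le\mu\V_0\exp\bigl(-2\alpha(t-t_0)\bigr)+\frac{\mu\eta\rho_x}{\alpha}.
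\end{equation}
In particular, $\limsup_{t\to\infty}\|\bar e(t)\|\le\sqrt{\mu\eta\rho_x/\alpha}$.
\end{theorem}

\begin{proof}
Let $\V=\bar e^\top P\bar e$, and let $\xi$ be the column vector $(\bar e,\delta f)$. By~\eqref{eq:dq}, $\Phi\xi=(\delta q,\delta f)$. Hence~\eqref{eq:lmi} and~\eqref{eq:iqc} give
\[
2\bar e^\top Pr+2\alpha\V=\xi^\top\Xi\xi\le-(\Phi\xi)^\top M(\Phi\xi)\le0 .
\]
For every value of $\sigma$,
\begin{equation}\label{eq:inj}
\sigma^\top\hw\ge\frac{\rho_x\|\sigma\|^2}{\|\sigma\|+\eta}\ge\rho_x\bigl(\|\sigma\|-\eta\bigr)\ge\sigma^\top w_x-\eta\rho_x .
\end{equation}
Since $\Gamma^\top P\bar e=F\bar C\bar e=\sigma$, equation~\eqref{eq:err} now yields
\begin{equation}\label{eq:Vdot}
\dot\V=2\bar e^\top Pr+2\sigma^\top(w_x-\hw)\le-2\alpha\V+2\eta\rho_x .
\end{equation}
Thus $\exp(2\alpha t)(\V-\eta\rho_x/\alpha)$ is nonincreasing. A Schur complement in the third condition of~\eqref{eq:lmi} gives $\|\bar e\|^2\le\mu\V$, and~\eqref{eq:bound} follows. This bound also prevents $z=T_1x-\bar e$ from escaping in finite time.
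\end{proof}

\section{Recovering the state disturbance without a reaching phase}\label{sec:rec}

We first specify the filters and the disturbances.

\begin{definition}[Smooth Window Function]
A \textbf{smooth window} is a nonnegative $\mathcal C^\infty$ function $h$ on $\mathbb R$ that vanishes outside $[-1,1]$ and has integral one. For $\beta>0$ we put $h_\beta(t)=\beta^{-1}h(t/\beta)$.
\end{definition}

\begin{definition}[Piecewise Uniform Continuity]\label{def:puc}
A signal $w_x$ is \textbf{piecewise uniformly continuous}, with a discrete set of jump times $\{t_i\}$, if for each $\epsilon>0$ there is $\beta>0$ such that $\|w_x(t)-w_x(s)\|\le\epsilon$ whenever $0\le t-s\le\beta$ and $[s,t]$ contains no $t_i$. We write $\mathcal I_\beta=\bigcup_i[t_i-\beta,t_i+\beta]$.
\end{definition}

The definition in~\cite{src} also requires a minimum spacing of the jumps, which the proof below does not use.

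\begin{assumption}\label{as:uc}
The disturbance $w_x$ is piecewise uniformly continuous. The function $f(t,u,y,q)$ is uniformly continuous in $q$, uniformly in $(t,u,y)$.
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $\Gamma=T_1G$ has full column rank.
\end{assumption}

Assumption~\ref{as:uc} follows from Assumptions~5 and~6 of~\cite{src}, where $f$ depends on $q$ alone. Assumption~\ref{as:rank} is equivalent to inequality~(20) of~\cite{src}, on which the original proof depends. It is presented there as a consequence of $\Gamma^\top P=F\bar C$, but Example~\ref{ex:rank} shows that it has to be assumed. It does hold for the Moore--Penrose left inverse suggested in~\cite[Remark~3]{src}, because $T_1=(W^\top W)^{-1}\bar E^\top$ is then injective. Remark~\ref{rk:rank} treats arbitrary rank.

We can now prove the main result. Theorem~3 of~\cite{src} follows by taking its diagonal filter to be $h_\beta I$.

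\begin{theorem}\label{thm:input}
Suppose that Assumptions~\ref{as:basic}--\ref{as:rank} and the design conditions of Theorem~\ref{thm:state} hold. Let $h$ be any smooth window and let $\varepsilon>0$. For every sufficiently small $\beta>0$ there are $\eta_0>0$ and $T$ such that, for all $\eta\in(0,\eta_0]$ and all $t\ge T$,
\begin{equation}\label{eq:main}
\|w_x(t)-(h_\beta*\hw)(t)\|\le
\begin{cases}
2\rho_x+\varepsilon/2,& t\in\mathcal I_\beta,\\
\varepsilon,& t\notin\mathcal I_\beta .
\end{cases}
\end{equation}
The same $\beta$, $\eta_0$ and $T$ work for every gain $\rho\ge\rho_x$.
\end{theorem}

\begin{proof}
Take any $\beta$ that satisfies Definition~\ref{def:puc} with $\epsilon=\varepsilon/2$, and let $t\ge t_0+\beta$. Since $(h_\beta*w_x)(t)$ is an average of $w_x$ over $[t-\beta,t+\beta]$,
\begin{equation}\label{eq:avg}
\|w_x(t)-(h_\beta*w_x)(t)\|\le
\begin{cases}
2\rho_x,& t\in\mathcal I_\beta,\\
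\varepsilon/2,& t\notin\mathcal I_\beta .
\end{cases}
\end{equation}
Multiply~\eqref{eq:err} by $\Gamma^\dagger$, convolve with $h_\beta$ and integrate by parts. The boundary terms vanish because $h_\beta(\pm\beta)=0$, so
\begin{equation}\label{eq:id}
h_\beta*(w_x-\hw)=\dot h_\beta*(\Gamma^\dagger\bar e)-h_\beta*(\Gamma^\dagger r).
\end{equation}
By the definition of $r$, equation~\eqref{eq:dq} and the uniform continuity of $f$, there is $\theta>0$, independent of time, $\eta$ and $\rho$, such that
\[
\|\bar e\|\le\theta\quad\Longrightarrow\quad
\|\dot h_\beta\|_1\,\|\Gamma^\dagger\bar e\|\le\varepsilon/4
\quad\text{and}\quad
\|\Gamma^\dagger r\|\le\varepsilon/4 .
\]
The number $\V_0$ depends on neither $\eta$ nor $\rho$. Hence~\eqref{eq:bound} provides $\eta_0>0$ and $T\ge t_0+\beta$ such that $\|\bar e\|\le\theta$ on $[T-\beta,\infty)$ for all $\eta\le\eta_0$ and $\rho\ge\rho_x$. For $t\ge T$, the right side of~\eqref{eq:id} then has norm at most $\varepsilon/2$. Adding this to~\eqref{eq:avg} proves~\eqref{eq:main}.
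\end{proof}

\begin{remark}[Other injections and nonlinearities]\label{rk:other}
The two proofs use the form of the injection term only in~\eqref{eq:inj}. They therefore apply unchanged to the common sigmoid $\hw=\rho\sigma/(\|\sigma\|+\eta)$. Also, if $x$ is bounded and $f$ depends only on $q$, then continuity of $f$ suffices in Theorem~\ref{thm:input}: for $\|\bar e\|\le1$, both arguments of $f$ lie in a fixed compact set. This covers $f(q)=q|q|$, which is simulated in~\cite{src} but is not uniformly continuous.
\end{remark}

\begin{remark}[Reaching as a consequence]\label{rk:reach}
Theorem~2 of~\cite{src} can be recovered afterwards. While $\|\sigma\|\ge\eta$ we have $\sigma^\top(w_x-\hw)\le0$, so the equality in~\eqref{eq:Vdot} gives $\dot\V\le-2\alpha\V$. If this lasted forever, $\sigma$ would tend to zero, a contradiction. Thus $\rho\ge\rho_x$ already forces entry into the layer; compare~\cite[Remark~3]{AL} for a discontinuous injection. With $K=\Gamma^\top P\Gamma$, the extra gain condition of~\cite{src} reads
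\begin{equation}\label{eq:gain}
\lambda_{\min}(K)\,\rho\ge\sup_{t\ge t_0}\|F\bar C(r+\Gamma w_x)\| .
\end{equation}
Since $\dot\sigma=F\bar C(r+\Gamma w_x)-K\hw$, it gives $\sigma^\top\dot\sigma\le0$ wherever $\|\sigma\|\ge\eta$. So it keeps the error in the closed layer after entry, a property that Theorem~\ref{thm:input} does not need.
\end{remark}

\begin{remark}[Arbitrary rank]\label{rk:rank}
Let $\Pi=\Gamma^\dagger\Gamma$, the orthogonal projection onto the range of $\Gamma^\top$. The injection term is a scalar multiple of $\Gamma^\top P\bar e$, so $\Pi\hw=\hw$. Without Assumption~\ref{as:rank}, relations~\eqref{eq:avg} and~\eqref{eq:id}, and hence~\eqref{eq:main}, therefore hold with $\Pi w_x$ in place of $w_x$.

We read the hypothesis in~\cite{src} that $w_x$ is Lebesgue integrable in the local sense, as the periodic disturbances in its examples require. Under the global reading, the theorem of~\cite{src} follows with no rank condition. Indeed, with a minimum spacing of the jumps, each non-jump time at which $\|w_x\|\ge a>0$ adjoins an interval of fixed length on which $\|w_x\|\ge a/2$. An integrable $w_x$ thus tends to zero outside the jump times. For large $t$, estimate~\eqref{eq:avg} then holds with $h_\beta*\Pi w_x$ in place of $h_\beta*w_x$, and the projected form of~\eqref{eq:id} gives~\eqref{eq:main} for $w_x$ itself.
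\end{remark}

\section{Examples}\label{sec:ex}

Both examples use the plant $\dot x=-x+w_x$, $y=(x,w_y)^\top$, with $w_x\equiv1$ and $w_y\equiv0$. Thus $\bar C=I_2$, and we take $f,g,B_f,B_g$ to be zero. For $\kappa\in\{0,1\}$, let
\[
T_1=F^\top=\begin{bmatrix}\kappa\\0\end{bmatrix},\qquad
L_1=-T_2=\begin{bmatrix}1-\kappa&0\\0&1\end{bmatrix},\qquad L_2=0 .
\]
Then $T_1\bar E-T_2\bar C=I$ and $Q=-I$. Conditions~\eqref{eq:lmi} hold with $P=I$, $M=0$ and $\alpha=\mu=\rho=\rho_x=1$.

\begin{example}[Recovery outside the layer]
Take $\kappa=1$ and the sigmoid injection of Remark~\ref{rk:other}. Then
\[
\dot\sigma=1-\sigma-\frac{\sigma}{|\sigma|+\eta}.
\]
The right side is strictly decreasing in $\sigma$, so every solution tends to its zero, the positive root $\sigma_*$ of $\sigma_*(\sigma_*+\eta)=\eta$. For $\eta<1/2$ we have $\sigma_*>\eta$. Every trajectory therefore stays outside the boundary layer from some time on, yet the proofs of both theorems apply. So those proofs contain no implicit reaching argument.
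\end{example}

\begin{example}[The rank condition is needed]\label{ex:rank}
Take $\kappa=0$ and the observer~\eqref{eq:obs}. Assumptions~\ref{as:basic} and~\ref{as:uc} hold with no jump times, the plant signals are bounded, and~\eqref{eq:gain} reads $0\ge0$. However, $\Gamma=0$ and $\hw\equiv0$, while $w_x\equiv1$. Hence~\eqref{eq:main} fails for every $\varepsilon<1$, whatever the filter.
\end{example}

\section{Conclusions}\label{sec:con}

The estimation results of~\cite{src} follow from two operations on the error equation~\eqref{eq:err}. Pairing it with $P\bar e$ bounds the error in the state and the sensor disturbance. Convolving it with a window then recovers the state disturbance, under the continuity and rank conditions of Assumptions~\ref{as:uc} and~\ref{as:rank}. Neither step depends on whether the error lies in the boundary layer, and $\rho\ge\rho_x$ is the only condition on the size of the injection.

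\end{document}
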